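\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts,latexsym}
\usepackage{algorithm,algorithmic}

\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}

\newcommand{\HH}{{\cal H}}
\newcommand{\TT}{{\cal T}}
\newcommand{\LL}{{\cal L}}
\newcommand{\bb}{{\bf b}}
\newcommand{\dd}{{\bf d}}
\newcommand{\e}{{\bf e}}
\newcommand{\uu}{{\bf u}}
\newcommand{\vv}{{\bf v}}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\z}{{\bf z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\lmax}{\lambda^H_{\max}}
\newcommand{\lmin}{\lambda^H_{\min}}
\newcommand{\pf}{\noindent{\bf Proof} }
\def\ep{\hbox{ }\hfill$\Box$\medskip}

\begin{document}
\title{Hardness and Approximation of Extreme Eigenvalues of Hankel Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Qi asked whether the extreme H- and Z-eigenvalues of a Hankel tensor can be computed efficiently,
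and what their complexity is. We study these questions for tensors of fixed order $m$ and dimension $n$.
For even $m\geq4$, we give a polynomial-time approximation scheme for the largest and the smallest
H-eigenvalues. Its error is at most $\epsilon\rho$, where $\rho$ is the largest modulus of an H-eigenvalue.
It evaluates the Rayleigh quotient at $(n/\epsilon)^{\OO(\epsilon^{-m/(m-2)})}$ vectors that do not depend
on the tensor. The underlying multiscale decomposition also gives $\rho$, up to a factor depending only on $m$,
in $\OO(n\log n)$ operations. We then show that both eigenvalues are strongly NP-hard to compute,
so that no fully polynomial scheme exists unless ${\rm P}={\rm NP}$.
For odd $m\geq3$, they are NP-hard to approximate even within an exponential factor.
Finally, for even $m\geq4$, the smallest and the largest Z-eigenvalues are NP-hard to compute
when the accuracy is given in binary.

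\vspace{3mm}
\noindent{\bf Key words:}\hspace{2mm} approximation scheme, fast Fourier transform, H-eigenvalue,
Hankel tensor, NP-hardness, Z-eigenvalue.

\vspace{3mm}
\noindent{\bf AMS subject classifications (2010):}\hspace{2mm} 15A18, 15A69, 65F15, 68Q17, 90C26.
\end{abstract}

\section{Introduction}

A Hankel tensor appears when a sampled signal is arranged as a multiway array,
as in exponential data fitting \cite{PDV05,DQW}. It has $n^m$ entries but only $m(n-1)+1$ parameters,
and it can be multiplied by vectors with the fast Fourier transform \cite{DQW}.
Hence very large Hankel tensors are easy to store and to apply.
Does this structure also make their eigenvalues easy to compute?

Tensor eigenvalues were introduced by Qi \cite{Qi05} and Lim \cite{Lim}.
The extreme ones are of most interest, since they govern definiteness and best rank-one approximation.
Qi \cite[Questions 12 and 13]{Qi15} asked for efficient algorithms for the extreme H- and Z-eigenvalues
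of a Hankel tensor, and for the complexity of computing the smallest ones.
Chen, Qi and Wang \cite{CQW} took up the first question. Their curvilinear search algorithm ACSA
reaches dimension one million. Like the shifted power method \cite{KM14}, it is a local method,
and there is no guarantee that the eigenvalue it finds is close to an extreme one.
Semidefinite relaxations \cite{CDN} are global, but have no known polynomial bound on their running time.

For general symmetric tensors the answers are negative. Hillar and Lim \cite{HL13} proved that
the eigenvalue problem is NP-hard. Bhaskara and Vijayaraghavan \cite{BV11} proved that
$\max\|A\x\|_m/\|\x\|_m$ is NP-hard to approximate within any constant factor when $m>2$.
For even $m$, the $m$th power of this number is the largest H-eigenvalue of a symmetric tensor.
These reductions do not produce Hankel tensors. On the positive side, there are approximation schemes
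whose error is measured by the Frobenius norm of the tensor \cite{FKKV05,BM26}, rather than by its eigenvalues.
We know of no earlier hardness result or approximation scheme for the H-eigenvalues of Hankel tensors.

In this paper, the order $m$ is fixed, and $\rho$ is the largest modulus of an H-eigenvalue.
We prove the following results for Hankel tensors.
\begin{itemize}
\item For even $m\geq4$ and every fixed $\epsilon>0$, both extreme H-eigenvalues can be computed
  with error at most $\epsilon\rho$ in deterministic polynomial time (Theorem \ref{th-ptas}).
  In particular, the one of larger modulus is obtained with relative error $\epsilon$.
  A constant factor approximation of $\rho$ takes $\OO(n\log n)$ operations (Theorem \ref{th-norm}).
\item For even $m\geq4$, the same problem is NP-hard when $\epsilon$ is an inverse power of $n$.
  Under the exponential time hypothesis, the exponent in a running time $(n/\epsilon)^{g(\epsilon)}$
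  must grow like a power of $1/\epsilon$, as ours does (Theorem \ref{th-even}).
\item For odd $m\geq3$, the extreme H-eigenvalues are NP-hard to approximate within any factor
  $2^{n^c}$ (Theorem \ref{th-odd}).
\item For even $m\geq4$, the smallest and the largest Z-eigenvalues are NP-hard to compute
  to an accuracy given in binary (Theorem \ref{th-Z}).
\end{itemize}
Thus, for every even order $m\geq4$, all four eigenvalues in Qi's questions are NP-hard to compute.
For H-eigenvalues, the existence of an approximation scheme is decided by the parity of the order,
unless ${\rm P}={\rm NP}$.

The scheme rests on a decomposition of a Hankel tensor into powers of truncated Vandermonde vectors,
with weights of size $\OO(\rho)$. We show that some nearly optimal vector occupies boundedly many scales
and correlates strongly with boundedly many of these Vandermonde vectors.
Several ingredients are borrowed. The decomposition is a multiscale version of the Fourier diagonalization
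of Ding, Qi and Wei \cite{DQW}. Dyadic splitting of the symbol is standard for Hankel operators \cite{Pel03},
and splitting from both ends goes back to Rochberg \cite{Roc87}.
We use the shifting argument of Hochbaum and Maass \cite{HM85}.
Guessing a few linear forms and then solving a convex program is familiar from dense optimization
\cite{FK99,FKKV05,BM26}. In the hardness proofs, Sidon sets are used as they are for circulant graphs \cite{CGV98},
and an $\ell^m$ norm forces sign vectors as in \cite{HO10}.
The main difficulty there is to control the many entries that the Hankel structure adds to the intended ones.

Section 2 develops the decomposition. The algorithm is stated in Section 3 and analyzed in Section 4.
Section 5 contains the hardness results, and Section 6 lists some remaining questions.

\section{Hankel tensors}

Let $m\geq3$, $n\geq2$ and $N=n-1$. Coordinates are numbered $0,\ldots,N$, and inputs are rational.
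The letter $C$ denotes a positive constant that depends only on $m$ and may change from line to line.

\begin{Definition}
The Hankel tensor $\HH$ with generating vector $\vv=(v_0,\ldots,v_{mN})^\top$ has the entries
$v_{i_1+\cdots+i_m}$, where $0\leq i_1,\ldots,i_m\leq N$. Its multilinear form is
\[
  \HH(\uu_1,\ldots,\uu_m)=\sum_{s=0}^{mN}v_s\,(\uu_1*\cdots*\uu_m)_s,
\]
where $*$ is convolution. We write $\HH\x^m=\HH(\x,\ldots,\x)$ and
$(\HH\x^{m-1})_i=\HH(\e_i,\x,\ldots,\x)$.

A real number $\lambda$ is an H-eigenvalue if some $\x\in\R^n\setminus\{0\}$ satisfies
$(\HH\x^{m-1})_i=\lambda x_i^{m-1}$ for all $i$. It is a Z-eigenvalue if some $\x\in\R^n$ satisfies
$\HH\x^{m-1}=\lambda\x$ and $\|\x\|_2=1$.
\end{Definition}

Replacing $\vv$ by $-\vv$ exchanges the largest and the smallest eigenvalues of either kind.
For even $m$, the smallest Z-eigenvalue is $\lambda^Z_{\min}=\min\{\HH\x^m:\|\x\|_2=1\}$, and the extreme
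H-eigenvalues $\lmin$ and $\lmax$ are the minimum and the maximum of the Rayleigh quotient
\[
  f(\x)=\frac{\HH\x^m}{\|\x\|_m^m};
\]
see \cite{Qi05}. Until the end of Section 4, $m\geq4$ is even, so that $\rho=\max|f|$.
For real vectors we have the polarization identity
\begin{equation}\label{polar}
  \HH(\uu_1,\ldots,\uu_m)=\frac{1}{2^mm!}\sum_{\sigma\in\{\pm1\}^m}\sigma_1\cdots\sigma_m\,
  \HH(\sigma_1\uu_1+\cdots+\sigma_m\uu_m)^m.
\end{equation}
Separating real and imaginary parts, we get for all complex vectors
\begin{equation}\label{multi}
  |\HH(\uu_1,\ldots,\uu_m)|\leq C\rho\,\|\uu_1\|_m\cdots\|\uu_m\|_m .
\end{equation}

\subsection{A multiscale Vandermonde decomposition}

We first build a partition of unity on $\{0,\ldots,mN\}$. Let $L_*$ be the largest power of two
with $L_*\leq n$, and let $L$ range over $1,2,4,\ldots,L_*$.
Let $X_L$ be a sum of $m-1$ independent random variables, each uniform on $\{0,\ldots,L-1\}$,
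and let $\beta_L$ be its distribution. For $L<L_*$, put
\[
  \psi_L(s)=\Pr[X_L\leq s]-\Pr[X_{2L}\leq s].
\]
Now $X_{2L}$ is distributed as $X_L+LY$, where $Y$ is an independent binomial variable
with parameters $m-1$ and $\frac12$. Hence
\begin{equation}\label{psiL}
  \psi_L=\beta_L*\phi_L,\qquad \phi_L(t)=\Pr[0\leq t<LY].
\end{equation}
In particular, $\psi_L$ is supported in $[0,2mL)$. Next, put
\begin{equation}\label{psistar}
  \psi_*=\beta_{L_*}*{\bf 1}_{[0,E]},\qquad E=mN-(m-1)(L_*-1)\geq0.
\end{equation}
The distribution of $X_{L_*}$ is symmetric about $(m-1)(L_*-1)/2$. Therefore
$\psi_*(s)=\Pr[X_{L_*}\leq s]+\Pr[X_{L_*}\leq mN-s]-1$.
Since $X_1=0$, telescoping gives
\begin{equation}\label{unity}
  \psi_*(s)+\sum_{L<L_*}\bigl(\psi_L(s)+\psi_L(mN-s)\bigr)=1,\qquad 0\leq s\leq mN.
\end{equation}

We call the terms of (\ref{unity}) \emph{windows}. Each window $\psi$ has a scale and a set
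$I_\psi\subseteq\{0,\ldots,N\}$ of coordinates.
\begin{itemize}
\item The left window $\psi_L$ has scale $L$, and $I_\psi=\{i:i<2mL\}$.
\item The right window $\psi_L(mN-\cdot)$ has scale $L$, and $I_\psi=\{i:N-i<2mL\}$.
\item The central window $\psi_*$ has scale $L_*$, and $I_\psi=\{0,\ldots,N\}$.
\end{itemize}
Let $\alpha=(\psi,\omega)$ range over all pairs in which $\psi$ is a window, of scale $L$ say,
and $\omega^{2m^2L}=1$. There are at most $6m^2n$ such pairs. Define
\[
  z_\alpha(\x)=L^{\frac1m-1}\sum_{i\in I_\psi}x_i\omega^i,\qquad
  w_\alpha=\frac{L^{m-2}}{2m^2}\sum_{s=0}^{mN}v_s\psi(s)\omega^{-s},\qquad
  W=\max_\alpha|w_\alpha|.
\]
The linear map $\z(\x)=(z_\alpha(\x))_\alpha$ does not depend on $\HH$.

\begin{Lemma}\label{lm-dec}
We have $\HH(\uu_1,\ldots,\uu_m)=\sum_\alpha w_\alpha z_\alpha(\uu_1)\cdots z_\alpha(\uu_m)$ for all $\uu_1,\ldots,\uu_m$.
\end{Lemma}
\pf
By (\ref{unity}), $\HH$ is the sum of the Hankel tensors generated by the sequences $(v_s\psi(s))$.
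Fix $\psi$, of scale $L$. If $\psi(i_1+\cdots+i_m)\neq0$, then all $i_p$ lie in $I_\psi$.
So in this summand we may replace each $\uu_p$ by its restriction to $I_\psi$.
The convolution of these restrictions and the window $\psi$ are supported in a common interval of
$2m^2L$ integers. Parseval's identity for the discrete Fourier transform of length $2m^2L$ shows that
the summand equals $\sum_\omega w_\alpha z_\alpha(\uu_1)\cdots z_\alpha(\uu_m)$.
\ep

\begin{Lemma}\label{lm-w}
We have $W\leq C\rho$.
\end{Lemma}
\pf
Reversing the coordinates reverses $\vv$ and preserves $\rho$. So it is enough to treat a left or central
window $\psi$, of scale $L$. By (\ref{psiL}) and (\ref{psistar}), $\psi=\beta_L*\phi$, where
$0\leq\phi\leq1$ and $\phi$ is supported in an interval of at most $2mL$ integers contained in
$[0,mN-(m-1)(L-1)]$. For a left window, this containment follows from $2L\leq n$.

Cut this interval into at most $2m$ intervals $J=[t,t+h-1]$ with $h\leq L$, and let $\phi_J$ be the
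restriction of $\phi$ to $J$. The containment gives
\[
  0\leq t\leq(m-1)(N-L+1)+(N-h+1).
\]
Hence the shift $t$ can be shared among $m$ factors so that
\[
  \beta_L*\phi_J=L^{1-m}\,\uu_1*\cdots*\uu_m,
\]
where $\uu_1,\ldots,\uu_{m-1}$ are translates of ${\bf 1}_{[0,L-1]}$, $\uu_m$ is a translate of $\phi_J$,
and all are supported in $[0,N]$. Let $\tilde\uu_p$ have the entries $(\uu_p)_i\,\omega^{-i}$.
Then $\|\tilde\uu_p\|_m\leq L^{1/m}$, and
\begin{equation}\label{wform}
  w_\alpha=\frac{1}{2m^2L}\sum_J\HH(\tilde\uu_1,\ldots,\tilde\uu_m).
\end{equation}
The lemma follows from (\ref{multi}).
\ep

\subsection{The size of the extreme H-eigenvalues}

For $j\geq0$, define the \emph{shell}
\[
  D_j=\{i:2^j\leq1+\min(i,N-i)<2^{j+1}\}.
\]
Let $\x^{(j)}$ be the restriction of $\x$ to $D_j$, and let $\mu_j=\|\x^{(j)}\|_m$, so that
$\sum_j\mu_j^m=\|\x\|_m^m$. Let $\z^l(\x)$ be the part of $\z(\x)$ that belongs to the windows of scale $2^l$.
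Put $\gamma=\frac12-\frac1m>0$.

\begin{Lemma}\label{lm-shell}
For all $j$ and $l$,
\begin{equation}\label{shell}
  \|\z^l(\x^{(j)})\|_2\leq C\,2^{-\gamma|l-j|}\mu_j.
\end{equation}
Moreover, there is an integer $C_0$, depending only on $m$, such that
\begin{equation}\label{zbounds}
  \|\z(\x)\|_m\leq C_0\|\x\|_m\qquad\text{and}\qquad\|\z(\x)\|_2^2\leq C\sum_j\mu_j^2 .
\end{equation}
\end{Lemma}
\pf
For a window $\psi$ of scale $L=2^l$, Parseval's identity gives
\[
  \sum_\omega|z_\alpha(\x)|^2=2m^2L^{-2\gamma}\sum_{i\in I_\psi}x_i^2.
\]
There are at most two windows of each scale. Since $|D_j|\leq2^{j+1}$, H\"older's inequality gives
$\|\x^{(j)}\|_2\leq2^{(j+1)\gamma}\mu_j$. Thus the left side of (\ref{shell}) is at most
$C2^{\gamma(j-l)}\mu_j$. It vanishes if $2^j>2m2^l$, because $D_j$ then misses $I_\psi$.
This proves (\ref{shell}).

Consequently, $\|\z^l(\x)\|_2\leq C\sum_j2^{-\gamma|l-j|}\mu_j$.
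Young's convolution inequality in $\ell^m$ and in $\ell^2$, together with
$\|\z^l(\x)\|_m\leq\|\z^l(\x)\|_2$, gives (\ref{zbounds}).
\ep

\begin{Theorem}\label{th-norm}
Suppose that $m\geq4$ is even. Then every Hankel tensor satisfies
\[
  C^{-1}W\leq\rho\leq CW.
\]
Given the roots of unity, the number $W$ and a real vector $\x$ with $|f(\x)|\geq\rho/C$ can be computed
in $\OO(n\log n)$ arithmetic operations.
\end{Theorem}
\pf
Lemma \ref{lm-w} is the first inequality. Lemma \ref{lm-dec} and (\ref{zbounds}) give
$|\HH\x^m|\leq WC_0^m\|\x\|_m^m$, which is the second.
A window of scale $L$ is computed by running sums in $\OO(L)$ operations, and its weights by one
fast Fourier transform. The scales add up to at most $3n$.

Finally, take $\alpha$ with $|w_\alpha|=W$. Expand (\ref{wform}) into real and imaginary parts and apply
(\ref{polar}). We get at most $C$ explicit real vectors $\x$ with $\|\x\|_m^m\leq m^mL$,
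one of which satisfies $|\HH\x^m|\geq WL/C$. Each can be tested in $\OO(n\log n)$ operations.
\ep

We shall also use the middle coordinate vector $\e=\e_{\lfloor N/2\rfloor}$.
If $z_\alpha(\e)\neq0$, then the window of $\alpha$ has scale $L\geq n/(4m)$.
There are at most $C$ such windows, and each contributes $2m^2L^{2-m}$ to $\|\z(\e)\|_m^m$. Hence
\begin{equation}\label{middle}
  |f(\e)|\leq C\rho\,n^{2-m}.
\end{equation}
It follows that $\rho\leq2(\lmax-\lmin)\leq4\rho$ for large $n$.
So an error of $\epsilon\rho$ is equivalent to the usual notion of approximation in polynomial optimization,
where the error is compared with the range of the objective \cite{dKLP}.

\section{A test set algorithm}

Fix an integer $K\geq2$, and let $k=\lceil K^{m/(m-2)}\rceil$.

\begin{Definition}
A pattern $(S,\zeta)$ consists of a set $S$ of at most $k$ indices $\alpha$ and complex numbers
$\zeta_\alpha$, $\alpha\in S$, such that $|\zeta_\alpha|\leq C_0$ and the real and imaginary parts of
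$\zeta_\alpha$ are integer multiples of $1/(kK)$. Its misfit function is
\[
  \Phi_{S,\zeta}(\x)=\sum_{\alpha\in S}|z_\alpha(\x)-\zeta_\alpha|+\sum_{\alpha\notin S}|z_\alpha(\x)|^m .
\]
\end{Definition}

There are at most $(nK)^{Ck}$ patterns. Each misfit function is convex and independent of $\HH$.
A small misfit determines the value of every Hankel form, in the following sense.

\begin{Lemma}\label{lm-fit}
If $\|\x\|_m\leq1$ and $\|\y\|_m\leq1$, then every pattern satisfies
\[
  |\HH\x^m-\HH\y^m|\leq C\rho\,\bigl(\Phi_{S,\zeta}(\x)+\Phi_{S,\zeta}(\y)\bigr).
\]
\end{Lemma}
\pf
By (\ref{zbounds}), $|z_\alpha(\x)|\leq C_0$. Hence
$|z_\alpha(\x)^m-\zeta_\alpha^m|\leq mC_0^{m-1}|z_\alpha(\x)-\zeta_\alpha|$ for $\alpha\in S$.
Lemmas \ref{lm-dec} and \ref{lm-w} give
\[
  \Bigl|\HH\x^m-\sum_{\alpha\in S}w_\alpha\zeta_\alpha^m\Bigr|\leq C\rho\,\Phi_{S,\zeta}(\x).
\]
The same holds for $\y$.
\ep

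Algorithm \ref{alg} keeps one vector of nearly least misfit for each pattern.
The tensor is used only in the last step.

\begin{algorithm}[tb!]
\caption{A test set algorithm.}\label{alg}
\begin{algorithmic}[1]
\STATE Input the generating vector $\vv$ and an integer $K\geq2$.
\IF{$n<K$}
  \STATE Let $\TT$ consist of all nonzero integer vectors with $\|\x\|_\infty\leq nK$.
\ELSE
  \STATE For each pattern $(S,\zeta)$, find a rational vector $\x_{S,\zeta}$ with $\|\x_{S,\zeta}\|_m\leq1$ and
    \[ \Phi_{S,\zeta}(\x_{S,\zeta})\leq\min_{\|\x\|_m\leq1}\Phi_{S,\zeta}(\x)+\frac1K. \]
  \STATE Let $\TT$ consist of $\e$ and all nonzero vectors $\x_{S,\zeta}$.
\ENDIF
\STATE Return a minimizer and a maximizer of $f$ on $\TT$.
\end{algorithmic}
\end{algorithm}

Step 5 takes time polynomial in $n$ and $K$ for each pattern. Indeed, by \cite[Theorem 4.3.13]{GLS},
a convex function given by an approximate evaluation oracle can be weakly minimized in oracle-polynomial time
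over a convex body given by a membership oracle and by inner and outer balls.
The unit ball of $\ell^m$ lies between the Euclidean balls of radii $1$ and $\sqrt n$, and
$\Phi_{S,\zeta}$ can be evaluated to any number of digits in polynomial time.
By (\ref{zbounds}), $\Phi_{S,\zeta}$ is $Ck$-Lipschitz in the $\ell^m$ norm on $\{\|\x\|_m\leq2\}$.
So a sufficiently accurate weak minimizer can be scaled into the unit ball with an error below $1/K$.

\section{Approximation analysis}

We must show that some nearly optimal vector has a small misfit for some pattern.
An extreme eigenvector may be spread over all $\log n$ shells, so we first localize it.

\subsection{Localization and sparsity}

\begin{Lemma}\label{lm-loc}
There is a vector $\y$, supported in $K$ consecutive shells, such that $\|\y\|_m=1$ and
$\HH\y^m\geq\lmax-C\rho/K$.
\end{Lemma}
\pf
Take $\x$ with $\|\x\|_m=1$ and $\HH\x^m=\lmax$. Lemmas \ref{lm-dec}--\ref{lm-shell} and H\"older's inequality give
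\begin{equation}\label{tuple}
  |\HH(\x^{(j_1)},\ldots,\x^{(j_m)})|\leq W\sum_l\prod_{p=1}^m\|\z^l(\x^{(j_p)})\|_2
  \leq C\rho\sum_l\prod_{p=1}^m2^{-\gamma|l-j_p|}\mu_{j_p}.
\end{equation}
Partition $\mathbb{Z}$ into blocks $\Lambda$ of $K$ consecutive integers, with an offset chosen uniformly from
$\{0,\ldots,K-1\}$. Put $\x^\Lambda=\sum_{j\in\Lambda}\x^{(j)}$. The difference
\[
  \Delta=\HH\x^m-\sum_\Lambda\HH(\x^\Lambda)^m
\]
is the sum of $\HH(\x^{(j_1)},\ldots,\x^{(j_m)})$ over the tuples that do not lie in one block.
For a given tuple and any $l$, the probability of this event is at most
\[
  \frac{\max_pj_p-\min_pj_p}{K}\leq\frac1K\prod_{p=1}^m(1+|l-j_p|).
\]
We insert this bound in (\ref{tuple}) and use Young's convolution inequality to obtain
\[
  \mathbb{E}|\Delta|\leq\frac{C\rho}{K}\sum_l\Bigl(\sum_j(1+|l-j|)\,2^{-\gamma|l-j|}\mu_j\Bigr)^m
  \leq\frac{C\rho}{K}\sum_j\mu_j^m=\frac{C\rho}{K}.
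\]
Fix an offset with $|\Delta|\leq C\rho/K$. Since $\sum_\Lambda\|\x^\Lambda\|_m^m=1$,
\[
  \sum_\Lambda\HH(\x^\Lambda)^m\geq\Bigl(\lmax-\frac{C\rho}{K}\Bigr)\sum_\Lambda\|\x^\Lambda\|_m^m.
\]
Hence some nonzero $\x^\Lambda$ has $f(\x^\Lambda)\geq\lmax-C\rho/K$. Normalize it to get $\y$.
\ep

\begin{Lemma}\label{lm-sparse}
If $\|\y\|_m=1$ and $\y$ is supported in $K$ shells, then $\Phi_{S,\zeta}(\y)\leq C/K$ for some pattern.
\end{Lemma}
\pf
By (\ref{zbounds}) and H\"older's inequality, $\|\z(\y)\|_2^2\leq CK^{1-2/m}$.
Let $S$ index the $k$ entries of $\z(\y)$ of largest modulus, or all entries if there are fewer than $k$.
For $\alpha\notin S$ we have $|z_\alpha(\y)|^2\leq\|\z(\y)\|_2^2/k$. Therefore
\[
  \sum_{\alpha\notin S}|z_\alpha(\y)|^m\leq k^{1-m/2}\|\z(\y)\|_2^m\leq C\Bigl(\frac Kk\Bigr)^{m/2-1}\leq\frac CK .
\]
For $\alpha\in S$, obtain $\zeta_\alpha$ by rounding the real and imaginary parts of $z_\alpha(\y)$ toward zero.
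These indices contribute at most $2/K$ to the misfit.
\ep

\subsection{The approximation guarantee}

\begin{Theorem}\label{th-ptas}
Suppose that $m\geq4$ is even and $0<\epsilon<1$. For $K=\lceil C/\epsilon\rceil$ with $C$ large enough,
Algorithm \ref{alg} constructs in time
\[
  (n/\epsilon)^{\OO(\epsilon^{-m/(m-2)})}
\]
a set $\TT$ of rational vectors such that every Hankel tensor of order $m$ and dimension $n$ satisfies
\[
  \lmax-\epsilon\rho\leq\max_{\TT}f\leq\lmax,\qquad
  \lmin\leq\min_{\TT}f\leq\lmin+\epsilon\rho .
\]
The total running time is this bound times a polynomial in the length of $\vv$ in bits.
\end{Theorem}
\pf
The time bound follows from Section 3. In the case $n<K$, note that $(2nK+1)^n\leq(nK)^{Ck}$.
Since $\TT$ does not depend on $\vv$, and $\vv$ may be replaced by $-\vv$, it suffices to prove that
$\max_\TT f\geq\lmax-C\rho/K$.

Suppose that $n<K$. Take a maximizer $\x$ of $f$ with $\|\x\|_m=1$, and round its entries toward zero to
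multiples of $1/(nK)$. The resulting vector $\x'$ is a multiple of an element of $\TT$, and
$\|\x-\x'\|_m\leq1/K$. By (\ref{multi}), $|f(\x)-f(\x')|\leq C\rho/K$.

Suppose that $n\geq K$. Take $\y$ from Lemma \ref{lm-loc} and its pattern from Lemma \ref{lm-sparse}.
Then $\x=\x_{S,\zeta}$ also has misfit at most $C/K$. By Lemma \ref{lm-fit},
\[
  \HH\x^m\geq\HH\y^m-C\rho/K\geq\lmax-C\rho/K .
\]
If $\HH\x^m>0$, then $\x\in\TT$, and $f(\x)\geq\HH\x^m$ because $\|\x\|_m\leq1$.
Otherwise $\lmax\leq C\rho/K$, and (\ref{middle}) gives $f(\e)\geq-C\rho/K\geq\lmax-C\rho/K$.
\ep

The algorithm ACSA of \cite{CQW} for the smallest H-eigenvalue never increases $f$.
If it is started at the minimizer of $f$ on $\TT$, then any eigenvalue to which it converges lies within
$\epsilon\rho$ of $\lmin$. Theorem \ref{th-norm} offers a much cheaper starting point.
From there, the ascent or descent version of ACSA, chosen according to the sign of $f$, can only converge to
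an eigenvalue of modulus at least $\rho/C$.

\section{Hardness results}

We reduce from unweighted {\sc Max-Cut}, {\sc 3-Sat} and {\sc Partition}, which are NP-complete \cite{GJ79}.
In this section, $k$ denotes the number of items in the instance.
For even $m\geq4$, we write $r=m/2$ and use the binary form
\begin{equation}\label{Gdef}
  G(u,g)=u^m-ru^2g^{m-2}+(r-1)g^m=(u^2-g^2)^2\sum_{j=0}^{r-2}(r-1-j)u^{2j}g^{m-4-2j}.
\end{equation}
The term $j=0$, and Young's inequality for products, give respectively
\begin{equation}\label{Gineq}
  G(u,g)\geq(|u|-|g|)^2g^{m-2}\qquad\text{and}\qquad G(u,g)\geq\tfrac12u^m-Cg^m .
\end{equation}

\subsection{Hankel tensors with a dominant corner}

Let $m\geq3$, $N=6k^3$, and
\[
  a_j=3k^3+j+2kj^2,\qquad j=1,\ldots,k .
\]
Then $N/2<a_j\leq N$. The sum $a_i+a_j$ determines $i+j$, by reduction modulo $2k$.
It then determines $i^2+j^2$, and hence $\{i,j\}$.
Given a symmetric $k\times k$ matrix $M$, we may therefore set $q_{a_i+a_j}=M_{ij}$, and $q_s=0$ for all other $s$.
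The Hankel matrix $Q=(q_{i+j})_{i,j=1}^N$ has $M$ as its principal submatrix on $a_1,\ldots,a_k$.

Given also $\bb=(b_1,\ldots,b_N)^\top$ and $\eta>0$, define $\HH$ by
\begin{equation}\label{corner}
  v_0=1,\qquad v_s=\eta^{m-1}b_s\quad(1\leq s\leq N),\qquad v_s=\frac{\eta^{m-2}q_s}{m-1}\quad(s>N).
\end{equation}
Let $B$ be an upper bound for $n$ and for all $|b_i|$ and $|q_s|$.
In Sections 5.1--5.3, $\OO(t)$ denotes a quantity of modulus at most $B^Ct$,
and we take $\eta\leq B^{-C}$ with a sufficiently large constant.

\begin{Lemma}\label{lm-corner}
If $\x=(1,\eta\xi)$ with $\xi\in\R^N$ and $\|\xi\|_\infty\leq B^{m+2}$, then
\begin{align}
  \HH\x^m&=1+\eta^m\bigl(m\,\bb^\top\xi+\tfrac m2\,\xi^\top Q\xi\bigr)+\OO(\eta^{m+1}),\label{exp1}\\
  (\HH\x^{m-1})_0&=1+\OO(\eta^m),\label{exp2}\\
  (\HH\x^{m-1})_i&=\eta^{m-1}(\bb+Q\xi)_i+\OO(\eta^m),\qquad 1\leq i\leq N.\label{exp3}
\end{align}
If $\lambda$ is an H-eigenvalue with $|\lambda|>B^m\eta$, then each of its eigenvectors is a multiple of
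such a vector $\x$, and $\lambda=1+\OO(\eta^m)$.
\end{Lemma}
\pf
Group the terms of each product by the number of factors $\eta\xi_j$ that they contain.
We have $|v_s|\leq B\eta^{m-1}$ for $1\leq s\leq N$ and $|v_s|\leq B\eta^{m-2}$ for all $s\geq1$.
This gives (\ref{exp1})--(\ref{exp3}).

Let $\x$ be an eigenvector for $\lambda$ with $\|\x\|_\infty=1$. For $i\geq1$,
\[
  |\lambda||x_i|^{m-1}\leq n^{m-1}B\eta^{m-2}\leq B^m\eta<|\lambda|.
\]
Hence $|x_0|=1$, and we may assume that $\x=(1,\eta\xi)$.
The zeroth eigenvalue equation gives $\lambda\geq1-B^m\eta\geq\frac12$. The other equations give
\[
  \tfrac12\|\xi\|_\infty^{m-1}\leq B+B^m\|\xi\|_\infty .
\]
Therefore $\|\xi\|_\infty\leq4B^m\leq B^{m+2}$, and (\ref{exp2}) applies.
\ep

\subsection{H-eigenvalues of even order}

Recall that the exponential time hypothesis \cite{IP01} says that {\sc 3-Sat} cannot be solved in time
subexponential in the number of variables.

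\begin{Theorem}\label{th-even}
For each even $m\geq4$, there is a constant $C$ such that it is NP-hard to compute $\lmax$ of a Hankel tensor
with error at most $n^{-C}\rho$. This holds even if $\lmax=\rho$ and the $v_s$ are integers of modulus at most $n^C$.

Under the exponential time hypothesis, there is $c>0$, depending on $m$, such that error $\epsilon\rho$ cannot be
achieved in time $(n/\epsilon)^{\epsilon^{-c}}$ times a polynomial in the input length.
The same statements hold for $\lmin$, with $\lmin=-\rho$.
\end{Theorem}
\pf
Let $A$ be the Laplacian of a graph with $k$ vertices and maximum cut size $\chi$.
Then $\|A\|\leq2k$ and $\max\{\sigma^\top A\sigma:\sigma\in\{\pm1\}^k\}=4\chi$. Put
\[
  \kappa=\frac1{20rk^3},\qquad M=I+\kappa A,\qquad T=\frac{4N}{\kappa}.
\]
The entries of $Q$ have modulus at most $2$, so $\|Q\|\leq2N$.
Let $J=\{1,\ldots,N\}\setminus\{a_1,\ldots,a_k\}$ be the set of unwanted coordinates.
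We choose $\bb$ so as to hold them near the large value $T$:
\[
  \xi^0=T{\bf 1}_J,\qquad\bb=T^{m-1}{\bf 1}_J-Q\xi^0 .
\]
We may take $B=T^m$. For $\|\xi\|_\infty\leq B^{m+2}$, (\ref{exp1}) gives
\begin{equation}\label{limit}
  f(1,\eta\xi)=1+\eta^m\Psi(\xi)+\OO(\eta^{m+1}),\qquad
  \Psi(\xi)=m\,\bb^\top\xi+r\,\xi^\top Q\xi-\|\xi\|_m^m .
\end{equation}

We now estimate the maximum of $\Psi$. Write $\xi=\xi^0+\theta$ and $u_j=\theta_{a_j}$,
and let $\theta_J$ be the restriction of $\theta$ to $J$. By the choice of $\bb$,
\begin{equation}\label{Psi}
  \Psi(\xi)-\Psi(\xi^0)=r\,\theta^\top Q\theta-\|\uu\|_m^m
  -\sum_{i\in J}\bigl[(T+\theta_i)^m-T^m-mT^{m-1}\theta_i\bigr].
\end{equation}
The bracket equals $G(T+\theta_i,T)+rT^{m-2}\theta_i^2$, so it is at least $rT^2\theta_i^2$. Also,
\begin{align*}
  \theta^\top Q\theta&\leq\uu^\top M\uu+4N\|\uu\|_2\|\theta_J\|_2+2N\|\theta_J\|_2^2\\
  &\leq\uu^\top M\uu+\kappa^2\|\uu\|_2^2+T^2\|\theta_J\|_2^2 .
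\end{align*}
Put $M'=\kappa A+\kappa^2I$. Write $\uu=\sigma+\dd$, where $\sigma\in\{\pm1\}^k$ and $\sigma_ju_j\geq0$.
By (\ref{Gineq}), $ru_j^2-u_j^m=r-1-G(u_j,1)\leq r-1-d_j^2$. Therefore
\[
  \Psi(\xi)-\Psi(\xi^0)\leq k(r-1)-\|\dd\|_2^2+r(\sigma+\dd)^\top M'(\sigma+\dd).
\]
Let $\Psi_0=\Psi(\xi^0)+k(r-1)$ and $\nu=r\|M'\|\leq3rk\kappa\leq\frac12$. We obtain
\begin{align*}
  \Psi(\xi)-\Psi_0&\leq4r\kappa\chi+rk\kappa^2+2\nu\sqrt k\,\|\dd\|_2-\tfrac12\|\dd\|_2^2\\
  &\leq4r\kappa\chi+rk\kappa^2+2\nu^2k\;\leq\;4r\kappa\chi+r\kappa .
\end{align*}
On the other hand, if $\theta_J=0$ and $\uu$ is the sign vector of a maximum cut, then (\ref{Psi}) gives
$\Psi(\xi)=\Psi_0+4r\kappa\chi$.

Since $\lmax\geq f(\e_0)=1$, Lemma \ref{lm-corner} shows that $\rho=\lmax\in[1,2]$ and that
$\lmax$ is attained at a vector covered by (\ref{limit}).
Take $\eta=B^{-C}$ with a large integer $C$. Then
\[
  \bigl|\eta^{-m}(\lmax-1)-\Psi_0-4r\kappa\chi\bigr|\leq r\kappa+\OO(\eta)\leq\tfrac32r\kappa .
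\]
So an estimate of $\lmax$ with error at most $\eta^mr\kappa/4$ determines the integer $\chi$.
This error is at least $n^{-C}\rho$. The $v_s$ lie in $[-1,1]$ and have a common denominator at most $n^C$,
which we may clear. This proves the first statement.

Composing with a reduction from {\sc 3-Sat} to {\sc Max-Cut}, we get $n$ and $1/\epsilon$ bounded by a fixed power
of the number of variables. For small $c$, the time $(n/\epsilon)^{\epsilon^{-c}}$ is then subexponential.
\ep

\subsection{H-eigenvalues of odd order}

For odd $m$, the numbers $x_i^{m-1}$ are nonnegative. Thus the eigenvalue equations contain inequality
constraints, and these can decide whether a large eigenvalue exists at all.
A tensor has finitely many H-eigenvalues \cite{Qi05}, so $\lmax$ is defined whenever it has one.

\begin{Theorem}\label{th-odd}
Fix an odd $m\geq3$ and a positive integer $c$. For Hankel tensors having $0$ as an H-eigenvalue,
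it is NP-hard to distinguish between the following cases:
\begin{itemize}
\item $\frac12\leq\lmax\leq2$;
\item all H-eigenvalues have modulus at most $2^{-n^c}$.
\end{itemize}
Hence $\lmax$ and $\lmin$ are NP-hard to approximate within any factor $2^{n^c}$.
\end{Theorem}
\pf
Take a {\sc 3-Sat} formula with three distinct variables in each clause.
Number its variables and clauses together by $1,\ldots,k$, and let $\tau=1/(100N)$.
If variable $j$ occurs in clause $h$, put $M_{hj}=M_{jh}=\tau^m$ for a positive occurrence and
$M_{hj}=M_{jh}=-\tau^m$ for a negative one. All other entries of $M$ are zero. Set
\[
  b_i=\begin{cases}
    1&\text{if $i=a_j$ for a variable $j$},\\
    2\tau^m&\text{if $i=a_h$ for a clause $h$},\\
    \tau^{m-1}&\text{otherwise}.
  \end{cases}
\]
Use (\ref{corner}) with $B=n$ and $\eta=2^{-n^c}n^{-C}$.
Since $M$ has zero diagonal, $v_s=0$ for $s\geq2N$. So $\HH\e_N^{m-1}=0$, and $0$ is an H-eigenvalue.

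For $\x=(1,\eta\xi)$ as in Lemma \ref{lm-corner}, put
\[
  R_i(\xi)=\frac{(\HH\x^{m-1})_i}{\eta^{m-1}(\HH\x^{m-1})_0},\qquad1\leq i\leq N.
\]
Then $\x$ is an H-eigenvector if and only if $\xi_i^{m-1}=R_i(\xi)$ for all $i$.
By (\ref{exp2}) and (\ref{exp3}), for $C$ large enough,
\begin{equation}\label{Ri}
  |R_i(\xi)-(\bb+Q\xi)_i|\leq\tau^m/10 .
\end{equation}
If $\|\xi\|_\infty\leq2$, it follows that $|R_i(\xi)-b_i|\leq3N\tau^m=0.03\,\tau^{m-1}$. In that case
\begin{equation}\label{roots}
  |R_i(\xi)|^{\frac1{m-1}}\in\begin{cases}[0.9,1.1]&\text{at the positions of variables},\\
  [0,2\tau]&\text{at all other positions},\end{cases}
\end{equation}
and $R_i(\xi)>0$ unless $i$ is the position of a clause.

Encode an assignment by signs $\sigma_j$, with $+1$ for true.
Let $\Omega_\sigma$ be the box in which $|\xi_{a_j}-\sigma_j|\leq0.1$ for each variable $j$,
and $|\xi_i|\leq2\tau$ at all other positions. For a clause $h$, let $\ell_h\in\{-3,-1,1,3\}$ be the sum
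of the values $\pm1$ of its literals. On $\Omega_\sigma$, (\ref{Ri}) gives
\[
  |\tau^{-m}R_{a_h}(\xi)-(2+\ell_h)|\leq0.3+2N\tau+0.1<1 .
\]
So $R_{a_h}$ is positive on $\Omega_\sigma$ if $\sigma$ satisfies the clause, and negative if it does not.

Suppose that $\sigma$ satisfies the formula. Then all $R_i$ are positive on $\Omega_\sigma$.
Consider the map $\xi\mapsto(\pm R_i(\xi)^{1/(m-1)})_i$, with the sign $\sigma_j$ at the position of variable $j$
and the sign $+$ elsewhere. It is continuous, and by (\ref{roots}) it maps $\Omega_\sigma$ into itself.
Brouwer's theorem gives a fixed point. As $m-1$ is even, this yields an H-eigenvector.
By Lemma \ref{lm-corner}, $\lmax=1+\OO(\eta^m)$.

Conversely, suppose that some H-eigenvalue has modulus greater than $2^{-n^c}\geq B^m\eta$.
Lemma \ref{lm-corner} gives $\xi$ with $\xi_i^{m-1}=R_i(\xi)$ for all $i$.
By (\ref{Ri}), $\|\xi\|_\infty^{m-1}\leq1.1+0.01\|\xi\|_\infty$, so $\|\xi\|_\infty\leq2$.
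By (\ref{roots}), $\xi$ lies in some $\Omega_\sigma$.
Since $R_{a_h}(\xi)=\xi_{a_h}^{m-1}\geq0$ for every clause $h$, the assignment $\sigma$ satisfies the formula.
\ep

\subsection{Z-eigenvalues of even order}

Here we regard $\x$ as a polynomial. The tensor will force each of its roots to lie near one of two
prescribed points, and the Euclidean norm of $\x$ will measure the sum of the roots.

\begin{Theorem}\label{th-Z}
For each even $m\geq4$, it is NP-hard to compute the smallest Z-eigenvalue of a Hankel tensor
with an additive error given in binary. The same holds for the largest Z-eigenvalue.
\end{Theorem}
\pf
Let $c_1,\ldots,c_k$ be positive integers, $k\geq2$. {\sc Partition} asks whether $\sum_j\sigma_jc_j=0$ for some
$\sigma\in\{\pm1\}^k$. Put $\Gamma=k^k\max_jc_j$. In this proof, $\OO(t)$ denotes a quantity of modulus at most
$\Gamma^Ct$, and $\delta=\Gamma^{-C}$ with a sufficiently large integer $C$.

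Let $t_j=2j-k-1$ and $\pi(t)=\prod_{j=1}^k(t-t_j)$. Then $\sum_jt_j=0$ and $|\pi'(t_j)|\geq1$.
Take $n=k+1$. With $\x\in\R^n$, associate
\[
  P(t)=\sum_{i=0}^ky_it^i,\qquad y_i=\delta^{-3(k-i)}x_i,\qquad
  u_j=P(t_j),\qquad g_j=\delta^2c_jP'(t_j).
\]
Lagrange interpolation gives
\begin{equation}\label{lagr}
  P(t)=y_k\pi(t)+\sum_j\frac{u_j}{\pi'(t_j)}\,\frac{\pi(t)}{t-t_j},\qquad
  y_{k-1}=\sum_j\frac{u_j}{\pi'(t_j)} .
\end{equation}
For a polynomial $F$, define the linear functionals
\[
  \LL_j(F)=F(t_j)-\frac{(\delta^2c_j)^{m-2}}{m-1}\,\frac{F^{(m-2)}(t_j)}{(m-2)!}
  +(r-1)(\delta^2c_j)^m\,\frac{F^{(m)}(t_j)}{m!},
\]
and set
\[
  \HH\x^m=-x_k^m+\delta^{9-2m}\sum_j\LL_j(P^m).
\]
The coefficient of $t^s$ in $P^m$ is $\delta^{3(s-mk)}(\x*\cdots*\x)_s$, and $x_k^m=(\x*\cdots*\x)_{mk}$.
So this is the form of a Hankel tensor, whose generating vector is computable in polynomial time.

For $a\in\{m-2,m\}$, the $a$th Taylor coefficient of $P^m$ at $t_j$ is
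\[
  \binom mau_j^{m-a}P'(t_j)^a+\OO\bigl(|u_j|^{m-a+1}\|\y\|_\infty^{a-1}\bigr).
\]
Indeed, each remaining term contains a Taylor coefficient of $P$ of order at least two,
and so has at least $m-a+1$ factors $u_j$. Comparing with (\ref{Gdef}), we get
\begin{equation}\label{Lj}
  \LL_j(P^m)=G(u_j,g_j)+\OO\bigl(\delta^2(|u_j|+\delta^2\|\y\|_\infty)^m\bigr).
\end{equation}

Suppose that $\sum_j\sigma_jc_j=0$. Define $P$ by (\ref{lagr}) with $y_k=1$ and $u_j=\sigma_j\delta^2c_j\pi'(t_j)$.
Then $y_{k-1}=0$ and $\|\y\|_\infty=\OO(1)$, so $\|\x\|_2^2=1+\OO(\delta^{12})$.
Also $g_j=\delta^2c_j\pi'(t_j)+\OO(\delta^4)$, so $G(u_j,g_j)=\OO(\delta^{2m+4})$ by (\ref{Gdef}).
Now (\ref{Lj}) gives $\HH\x^m=-1+\OO(\delta^{11})$. Hence
\begin{equation}\label{yes}
  \lambda^Z_{\min}\leq-1+\delta^{10}/4 .
\end{equation}

Conversely, suppose that $\lambda^Z_{\min}\leq-1+\delta^{10}/2$.
Then some $\x$ with $\|\x\|_2=1$ and $0\leq x_k\leq1$ satisfies
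\begin{equation}\label{low}
  (1-x_k^m)+\delta^{9-2m}\sum_j\LL_j(P^m)\leq\delta^{10}/2 .
\end{equation}
Let $U=\max_j|u_j|$. By (\ref{lagr}), $\|\y\|_\infty=\OO(1+U)$, and so $g_j=\OO(\delta^2(1+U))$.
From (\ref{low}), (\ref{Lj}) and the second inequality in (\ref{Gineq}), we get
\[
  \delta^{2m+1}\geq\sum_j\LL_j(P^m)\geq\tfrac14U^m-\OO(\delta^{2m}).
\]
Thus $U=\OO(\delta^2)$ and $\|\y\|_\infty=\OO(1)$. The error in (\ref{Lj}) is then $\OO(\delta^{2m+2})$,
and (\ref{low}) becomes
\begin{equation}\label{low2}
  (1-x_k^m)+\delta^{9-2m}\sum_jG(u_j,g_j)\leq\tfrac35\delta^{10}.
\end{equation}
All terms on the left are nonnegative. Hence $y_k=x_k=1+\OO(\delta^{10})$, and (\ref{lagr}) gives
$g_j=\delta^2c_j\pi'(t_j)+\OO(\delta^4)$. In particular, $|g_j|\geq\delta^2/2$.
Since $G(u_j,g_j)\leq\delta^{2m+1}$, the first inequality in (\ref{Gineq}) gives $|u_j|-|g_j|=\OO(\delta^{5/2})$.
So there are signs $\sigma_j$ with $u_j/\pi'(t_j)=\sigma_j\delta^2c_j+\OO(\delta^{5/2})$. By (\ref{lagr}),
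\[
  x_{k-1}=\delta^3y_{k-1}=\delta^5\Bigl(\sum_j\sigma_jc_j+\OO(\delta^{1/2})\Bigr).
\]
But $x_{k-1}^2\leq1-x_k^2\leq1-x_k^m\leq\frac35\delta^{10}$ by (\ref{low2}).
Therefore the integer $\sum_j\sigma_jc_j$ has modulus less than $1$, and it vanishes.

We have shown that (\ref{yes}) holds if a partition exists, and that $\lambda^Z_{\min}>-1+\delta^{10}/2$ otherwise.
An estimate with error at most $\delta^{10}/10$ decides between the two cases.
\ep

In these instances, the smallest Z-eigenvalue is not the one of largest modulus.
Thus Theorem \ref{th-Z} makes no claim about the spectral norm.
Unlike Theorem \ref{th-even}, it also relies on an exponentially small error.

\section{Conclusion}

The Hankel structure does not remove the NP-hardness of extreme eigenvalues, but it changes how well the
H-eigenvalues can be approximated. For fixed even order, they admit a polynomial-time scheme with error
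$\epsilon\rho$, and no fully polynomial one unless ${\rm P}={\rm NP}$.
For odd order, even a very coarse approximation is NP-hard.

The scheme is a complexity result and is not meant to compete with local methods in speed.
Its guarantee does not determine the sign of an eigenvalue smaller than $\epsilon\rho$ in modulus.
We do not know whether the exponent of $n$ can be made independent of $\epsilon$, at the cost of a factor that
depends only on $\epsilon$. Our hardness results do not cover Z-eigenvalues of odd order,
nor the subclasses of strong and complete Hankel tensors, which also appear in Qi's questions.

\end{document}
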